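# On Benson's scalarization and the decidability of existence in mixed-integer convex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** An unbounded Benson problem is known to exclude properly efficient solutions. We prove the converse for mixed-integer convex problems whose image is $\mathbb{R}^m_+$-closed: properly efficient solutions exist exactly when Benson's problem is bounded at finitely many test points, which do not depend on the objectives. We then determine, for semialgebraic data, when existence can be decided. For $\mathbb{R}^m_+$-closed problems, the existence of a properly efficient solution is decidable for every number $m$ of objectives, and in polynomial time when $m$ and the dimension are fixed. In the same class, the existence of an efficient solution is decidable if and only if $m\le 2$. Without closedness, both questions are decidable only for $m=1$. The existence of an improperly efficient solution is undecidable for $m\geq 2$. The negative results hold for linear objectives and second-order cone constraints in a fixed dimension, although each individual Benson problem can be solved by an algorithm.

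**Keywords** Multiobjective programming · Benson's problem · Proper efficiency · Mixed-integer convex programming · Undecidability

## 1 Preliminaries

We study the mixed-integer convex multiobjective problem

$$\min_{\mathbf{x}\in X}\ \mathbf{f}(\mathbf{x})=\big(f_1(\mathbf{x}),\ldots,f_m(\mathbf{x})\big),\qquad X=C\cap(\mathbb{Z}^p\times\mathbb{R}^{n-p})\neq\emptyset. \qquad \textbf{(MOP)}$$

Here $C\subseteq\mathbb{R}^n$ is convex, not necessarily closed or bounded, and each $f_k:C\to\mathbb{R}$ is convex. Put $Y=\mathbf{f}(X)$ and $V=Y+\mathbb{R}^m_+$. We say that $Y$ is $\mathbb{R}^m_+$-closed when $V$ is closed. This is automatic if $Y\subseteq\mathbb{Z}^m$, for instance in pure integer problems whose objectives are polynomials with integer coefficients.

A point $\hat{\mathbf{x}}\in X$ is *efficient* if no $\mathbf{x}\in X$ satisfies $\mathbf{f}(\mathbf{x})\le \mathbf{f}(\hat{\mathbf{x}})$ and $\mathbf{f}(\mathbf{x})\ne \mathbf{f}(\hat{\mathbf{x}})$.

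**Definition 1** [7] An efficient point $\hat{\mathbf{x}}$ is *properly efficient* if some $M>0$ has the following property: whenever $\mathbf{x}\in X$ and $f_i(\mathbf{x})<f_i(\hat{\mathbf{x}})$, there is $j$ with
$$f_i(\hat{\mathbf{x}})-f_i(\mathbf{x})\le M\big(f_j(\mathbf{x})-f_j(\hat{\mathbf{x}})\big).$$
Otherwise $\hat{\mathbf{x}}$ is *improperly efficient*.

We write $X_E$ and $X_{PE}$ for the efficient and properly efficient sets. Every minimizer of a weighted sum of the objectives with positive weights belongs to $X_{PE}$ [7].

Let $\pi$ be the projection onto the first $p$ coordinates.

**Definition 2** A point $\mathbf{x}\in X$ is an *inner point* of $C$ if $\pi(\mathbf{x})\in \operatorname{int}\pi(C)$. The set $C$ is *wide* if $\pi(C)$ has nonempty interior and no nonzero linear form with integer coefficients is bounded in absolute value on $\pi(C)$. For $p=0$, every feasible point is inner and $C$ is wide.

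A *piece* of $C$ is a set $C\cap\pi^{-1}(L)$, where $L\subseteq\mathbb{R}^p$ is an affine subspace spanned by integer points. Choose affine coordinates on $L$ that identify $L\cap\mathbb{Z}^p$ with $\mathbb{Z}^{\dim L}$. The piece then defines a problem of the same type with $\dim L$ integer variables, and Definition 2 is applied to it in these coordinates.

An instance of (MOP) is *semialgebraic* if $C$ and the graphs of the $f_k$ are given by Boolean combinations of polynomial inequalities with integer coefficients, in dense encoding. Convexity, and closedness where it is assumed, are promises that an algorithm need not verify. We use quantifier elimination over the reals freely. It takes polynomial time when the number of variables is fixed [2].

Let
$$Q=\{(a,b,c)\in\mathbb{R}^3:\ a\ge0,\ c\ge 0,\ b^2\le ac\}$$
be the rotated second-order cone. An instance is *conic* if its objectives are linear and each constraint either is a linear inequality or requires a triple of affine forms to lie in $Q$, all with integer coefficients.

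Two known results are needed.

**Theorem A** (Flatness theorem; see [9]) *For each $p\geq1$ there is a computable integer $\omega_p$ with the following property. If $D\subseteq\mathbb{R}^p$ is convex and its interior is nonempty and contains no integer point, then some $\mathbf{a}\in\mathbb{Z}^p\setminus\{\mathbf{0}\}$ satisfies $|\mathbf{a}\cdot(\mathbf{z}-\mathbf{z}')|\le\omega_p$ for all $\mathbf{z},\mathbf{z}'\in D$.*

The theorem is usually stated for convex bodies. To obtain this form, exhaust $\operatorname{int}D$ by an increasing sequence of bodies and note that only finitely many $\mathbf{a}$ work for the first of them.

**Theorem B** (Khachiyan and Porkolab [10]) *There is an algorithm that, given a first-order formula with integer coefficients defining a convex subset of $\mathbb{R}^p$, finds an integer point of this set or reports that there is none. It runs in polynomial time when the total number of variables is fixed.*

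## 2 Scalarization

To examine the existence of solutions, Benson [3] associated with each $\mathbf{x}^0\in X$ the problem

$$\max\Big\{\sum_{k=1}^m l_k\ :\ f_k(\mathbf{x})+l_k=f_k(\mathbf{x}^0),\ \ l_k\ge0\ \ (k=1,\ldots,m),\ \ \mathbf{x}\in X\Big\}. \tag{1}$$

For convex problems ($p=0$), he showed that unboundedness of (1) forces $X_{PE}=\emptyset$, and forces $X_E=\emptyset$ if $Y$ is also $\mathbb{R}^m_+$-closed. Soleimani-damaneh and Zamani showed by an example that the second conclusion needs convexity, and they removed convexity from the first.

**Theorem C** [18] *For arbitrary $X$ and $\mathbf{f}$, if Problem (1) is unbounded for some $\mathbf{x}^0\in X$, then $X_{PE}=\emptyset$.*

This leaves two questions. For which nonconvex problems does Problem (1) decide whether $X_{PE}$ is empty? Can some other test do the same for $X_E$?

The converse of Theorem C is false in general, as $\mathbf{f}(x)=(-x^2,x)$ on $x\ge0$ shows [11, Example 4.1]. Kim et al. [11] obtain properly efficient solutions from a condition on the asymptotic cone of $Y$, together with properness of $\mathbf{f}$. Lee et al. [13] characterize the existence of efficient solutions for continuous convex polynomial problems. With integer variables, the multiobjective algorithms of [4, 6] concern bounded feasible sets, and the existence theorems of [5] concern a single objective. Jeroslow [8] proved that integer programming with quadratic constraints is undecidable. His constraints are nonconvex, so that even feasibility is undecidable, which Theorem B rules out in our setting.

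We answer both questions for (MOP). Theorem 1 is the converse of Theorem C under $\mathbb{R}^m_+$-closedness. Theorems 2 and 3 show that, for semialgebraic instances, the following questions are decidable for exactly the indicated values of $m$.

| Question | $Y$ is $\mathbb{R}^m_+$-closed | No closedness assumption |
|---|---|---|
| Is there a properly efficient solution? | every $m$ | $m=1$ |
| Is there an efficient solution? | $m\le2$ | $m=1$ |
| Is there an improperly efficient solution? | $m=1$ (trivially) | $m=1$ (trivially) |

We begin with a decomposition obtained by Lenstra's method of branching on hyperplanes [14].

**Lemma 1**

*(a) The set $X$ is covered by at most $\prod_{i=1}^p(\omega_i+1)$ pieces of $C$, each having an inner point.*

*(b) The set $X$ is covered by finitely many wide pieces of $C$.*

*For semialgebraic $C$, both covers and the inner points in (a) can be computed. The cover in (a) can be computed in polynomial time for fixed $n$.*

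*Proof* We describe a recursion on $p$, in which pieces without feasible points are discarded. If $p=0$, stop. Otherwise put $D=\pi(C)$. If all integer points of $D$ lie on one rational hyperplane, pass to the piece over that hyperplane. In the remaining case $D$ has nonempty interior.

For (a), stop if $\operatorname{int}D$ contains an integer point. If it does not, Theorem A covers $D\cap\mathbb{Z}^p$ by at most $\omega_p+1$ parallel rational hyperplanes. For (b), stop if $C$ is wide. If it is not, an integer form bounded on $D$ gives a cover by finitely many such hyperplanes. In both cases, continue with the corresponding pieces.

These steps are effective. Given at most $p$ affinely independent integer points of $D$, choose a rational hyperplane through them and apply Theorem B to the parts of $D$ strictly on either side. Either all integer points of $D$ lie on the hyperplane, or we obtain one more affinely independent point. Theorem B also applies to $\operatorname{int}D$.

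The vectors $\mathbf{a}$ along which $D$ has width at most $\omega_p$ form a symmetric convex semialgebraic set, and so do those along which the width is finite. A nonzero integer point of either set is found by adding the constraints $a_i>0$ one at a time. The range of $\mathbf{a}\cdot\mathbf{z}$ on $D$, and algebraic continuous coordinates for the inner points, are found by quantifier elimination. For fixed $n$, the recursion for (a) consists of a bounded number of polynomial-time steps. □

The next lemma is a version of the finiteness property of Morán, Dey and Vielma [16, Proposition 4.5]. We include a proof because we assume neither closedness nor full dimensionality of $C$.

**Lemma 2** *Let $\mathbf{x}^0$ be an inner point of $C$, and let $g,h_1,\ldots,h_s$ be convex on $C$ with $h_i(\mathbf{x}^0)<0$ for all $i$. If $g$ is unbounded below on $C'=\{\mathbf{x}\in C: h_i(\mathbf{x})\le 0 \text{ for all } i\}$, then it is unbounded below on $X\cap C'$.*

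*Proof* Choose finitely many points of $C$ whose projections contain $\pi(\mathbf{x}^0)$ in the interior of their convex hull. After contraction towards $\mathbf{x}^0$ by a small common factor, they lie in $C'$. Hence $\mathbf{x}^0$ is an inner point of $C'$, and we may assume $C'=C$.

We use induction on $p$, the case $p=0$ being trivial. Suppose that $\gamma=\inf_X g$ is finite, and put $K=\{\mathbf{x}\in C:g(\mathbf{x})<\gamma\}$. The convex set $\pi(K)$ contains no integer point. It has nonempty interior, since $K$ contains the midpoints between the finitely many points above and any point where $g$ is sufficiently negative. By Theorem A, there are a nonzero integer vector $\mathbf{a}$ and a number $R$ such that
$$\varphi(\mathbf{x})=\mathbf{a}\cdot(\pi(\mathbf{x})-\pi(\mathbf{x}^0))$$
satisfies $|\varphi|\le R$ on $K$.

Since $\mathbf{x}^0$ is inner, there are $c>0$ and $\mathbf{x}^\pm\in C$ with $\varphi(\mathbf{x}^\pm)=\pm c$. For each $\mathbf{x}\in K$, one of the two points
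$$\theta\mathbf{x}+(1-\theta)\mathbf{x}^\pm,\qquad \theta=\frac{c}{c+|\varphi(\mathbf{x})|}\ge\frac{c}{c+R},$$
lies in the piece $C\cap\{\varphi=0\}$. By convexity, $g$ is unbounded below on this piece. The piece has $p-1$ integer variables and has $\mathbf{x}^0$ as an inner point. The induction hypothesis now contradicts the finiteness of $\gamma$. □

**Theorem 1** *Let $C_1,\ldots,C_N$ be pieces covering $X$, with inner points $\mathbf{x}^1,\ldots,\mathbf{x}^N$. If $Y$ is $\mathbb{R}^m_+$-closed, the following are equivalent:*

*(i) $X_{PE}\neq\emptyset$;*

*(ii) Problem (1) is bounded for every $\mathbf{x}^0\in X$;*

*(iii) Problem (1) is bounded for each $\mathbf{x}^0\in\{\mathbf{x}^1,\ldots,\mathbf{x}^N\}$;*

*(iv) for each $j$, some weighted sum of the objectives with positive weights is bounded below on the convex set $C_j$.*

By Lemma 1(a), the test points can be chosen independently of $\mathbf{f}$, and their number is bounded in terms of $p$ alone.

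*Proof* Theorem C gives (i)⇒(ii), and (ii)⇒(iii) is immediate.

(iii)⇒(iv). We combine a perturbation with the finiteness property, as is done for scalar conic problems in [12]. Suppose (iv) fails for $C_j$. For $\varepsilon>0$ let
$$K_\varepsilon=\{\mathbf{x}\in C_j: f_k(\mathbf{x})\le f_k(\mathbf{x}^j)+\varepsilon,\ k=1,\ldots,m\}.$$
The point $\mathbf{x}^j$ satisfies these inequalities strictly. If $\sum_k f_k$ were bounded below on $K_\varepsilon$, Lagrange duality under Slater's condition would give $\mu_k\ge0$ such that $\sum_k(1+\mu_k)f_k$ is bounded below on $C_j$. Hence $\sum_kf_k$ is unbounded below on $K_\varepsilon$, and by Lemma 2 also on $X\cap K_\varepsilon$.

Along a sequence $\varepsilon\to0$, one fixed objective $f_k$ is therefore unbounded below on $X\cap K_\varepsilon$. With $\mathbf{e}_k$ the $k$-th unit vector, this gives
$$\mathbf{f}(\mathbf{x}^j)+\varepsilon(1,\ldots,1)-\rho\,\mathbf{e}_k\in V\qquad\text{for all }\rho>0.$$
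Since $V$ is closed, $\mathbf{f}(\mathbf{x}^j)-\rho\,\mathbf{e}_k\in V$ for all $\rho>0$. Thus Problem (1) is unbounded at $\mathbf{x}^j$.

(iv)⇒(i). Choose $\boldsymbol\lambda^j$ and $c_j$ with $\lambda^j_k\ge1$ for all $k$ and $\boldsymbol\lambda^j\cdot\mathbf{f}\ge c_j$ on $C_j$. Put $\Lambda_j=\sum_k\lambda^j_k$, and take $\delta>0$ with $\delta\Lambda_j<1$ for all $j$. Consider the augmented Tchebycheff function [19]
$$\psi(\mathbf{y})=\max_k y_k+\delta\sum_k y_k .$$
Every $\mathbf{y}\in V$ satisfies $\boldsymbol\lambda^j\cdot\mathbf{y}\ge c_j$ for some $j$. With $\bar y=\max_ky_k$, we get
$$\sum_k(\bar y-y_k)\le\sum_k\lambda_k^j(\bar y-y_k)\le\Lambda_j\bar y-c_j,$$
and so $\psi(\mathbf{y})\ge\big(1-\delta(\Lambda_j-m)\big)\bar y+\delta c_j$. On a sublevel set of $\psi$ in $V$, all coordinates are therefore bounded above. The inequality $\boldsymbol\lambda^j\cdot\mathbf{y}\ge c_j$ then bounds them below.

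Hence $\psi$ attains its minimum on the closed set $V$. As $\psi$ is strictly increasing in each coordinate, a minimizer has the form $\mathbf{f}(\hat{\mathbf{x}})$ with $\hat{\mathbf{x}}\in X$.

Let $\mathbf{x}\in X$, $\mathbf{d}=\mathbf{f}(\mathbf{x})-\mathbf{f}(\hat{\mathbf{x}})$ and $\bar d=\max_kd_k$. Subadditivity of $\psi$ gives, for every $i$,
$$0\le\psi(\mathbf{d})\le \bar d+\delta\big(d_i+(m-1)\bar d\big).$$
So $d_i<0$ implies $\bar d>0$ and $-d_i\le(\delta^{-1}+m-1)\bar d$. This proves $\hat{\mathbf{x}}\in X_{PE}$. □

If $C$ has an inner point, we may take $N=1$ and use any inner point as the test point. This gives the following extension of Benson's second conclusion, which is the case $p=0$.

**Corollary 1** *Let $Y$ be $\mathbb{R}^m_+$-closed. If Problem (1) is unbounded at some feasible point, then it is unbounded at every inner point of $C$. In particular, no inner point is efficient.*

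*Example 1* The test points cannot be arbitrary. For $X=Q\cap\mathbb{Z}^3$ and $\mathbf{f}(\mathbf{x})=(x_1,x_2)$, we have $Y=\{(0,0)\}\cup\{\mathbf{y}\in\mathbb{Z}^2:y_1\ge1\}$. Problem (1) is bounded at the origin, yet $X_{PE}=\emptyset$.

The weights in (iv) may have to depend on the piece. Let $x_1$ be the only integer variable, and impose $(x_1,x_2,x_3)\in Q$, $(1-x_1,x_4,x_5)\in Q$ and $x_2,x_4\ge0$. For $\mathbf{f}(\mathbf{x})=(x_2-2x_4,\ x_4-2x_2)$, the image consists of the rays through $(1,-2)$ and $(-2,1)$. The origin is properly efficient, but no weighted sum with positive weights is bounded below on $X$.

## 3 Decidability

**Theorem 2** *The following hold for semialgebraic instances of (MOP).*

*(a) If $m=1$, the infimum is $-\infty$ or algebraic, it can be computed, and its attainment is decidable. In particular, for any $m$, the value and the solvability of Problem (1) can be determined at every $\mathbf{x}^0\in X$ with algebraic coordinates.*

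*(b) If $Y$ is $\mathbb{R}^m_+$-closed, it is decidable whether $X_{PE}\ne\emptyset$. For fixed $n$ and $m$ this takes polynomial time.*

*(c) If $m=2$ and $Y$ is $\mathbb{R}^2_+$-closed, it is decidable whether $X_E\neq\emptyset$.*

*Proof* Let $K$ be a wide piece of a convex subset of $C$. By Theorem A, applied in the coordinates of the piece, each set $(1-\varepsilon)\pi(\mathbf{x})+\varepsilon\pi(K)$ with $\mathbf{x}\in K$ and $0<\varepsilon<1$ contains an integer point. That is,

$$\big((1-\varepsilon)\mathbf{x}+\varepsilon K\big)\cap X\ne\emptyset\qquad(\mathbf{x}\in K,\ 0<\varepsilon<1). \tag{2}$$

(a) Using Theorem B, find an integer $\gamma$ such that $X\cap\{f_1\le\gamma\}$ is nonempty. Apply Lemma 1(b) to $C\cap\{f_1\le\gamma\}$ to obtain wide pieces $K_1,\ldots,K_s$. For $\mathbf{x}\in K_i$, (2) gives a feasible point of value at most $(1-\varepsilon)f_1(\mathbf{x})+\varepsilon\gamma$. Therefore
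$$\inf_Xf_1=\min_i\ \inf_{K_i}f_1,$$
and quantifier elimination computes the right-hand side. If this value $\gamma^*$ is finite, it is attained exactly when $\pi(C\cap\{f_1\le\gamma^*\})$ contains an integer point, which Theorem B decides.

(b) Compute the cover in Lemma 1(a). Condition (iv) of Theorem 1 is a first-order sentence for each piece. For fixed $n$ and $m$, there are boundedly many such sentences, each with boundedly many variables.

(c) Define
$$\alpha_1=\inf\{\gamma\in\mathbb{R}:\ f_2\text{ is unbounded below on }X\cap\{f_1\le\gamma\}\}\in[-\infty,+\infty],$$
and define $\alpha_2$ by exchanging the objectives. We claim that

$$X_E\neq\emptyset\iff \text{some }\mathbf{x}\in X\text{ has }f_1(\mathbf{x})<\alpha_1\text{ and }f_2(\mathbf{x})<\alpha_2. \tag{3}$$

For such an $\mathbf{x}$, the set $V\cap(\mathbf{f}(\mathbf{x})-\mathbb{R}^2_+)$ is compact, and a minimizer of $y_1+y_2$ on it is the image of an efficient point. Conversely, let $f_1(\mathbf{x})\ge\alpha_1$. Then $(f_1(\mathbf{x})+\varepsilon,\rho)\in V$ for all $\varepsilon>0$ and $\rho\in\mathbb{R}$. By closedness $(f_1(\mathbf{x}),\rho)\in V$, so $\mathbf{x}$ is not efficient. The case $f_2(\mathbf{x})\geq\alpha_2$ is symmetric, which proves (3).

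By Theorem B, it remains to show that $\alpha_1$, and likewise $\alpha_2$, is infinite or algebraic and can be computed. Take $C_j$ and $\mathbf{x}^j$ from Lemma 1(a), and an integer $\gamma>\max_jf_1(\mathbf{x}^j)$.

If $\alpha_1<+\infty$, then $f_2$ is unbounded below on $C_j\cap\{f_1\le\gamma'\}$ for some $j$ and $\gamma'$. Contraction towards $\mathbf{x}^j$ by a small fixed factor shows that it is unbounded below on $C_j\cap\{f_1\le\gamma\}$. By Lemma 2, it is unbounded below on $X\cap\{f_1\le\gamma\}$. Thus only levels at most $\gamma$ matter in the definition of $\alpha_1$.

Cover the feasible points of $C\cap\{f_1\le\gamma,\ f_2\le0\}$ by wide pieces $K_i$ of this set, taking no pieces if there are no such points. We show that

$$\alpha_1=\min\Big\{\inf_{K_i}f_1\ :\ \inf_{K_i}f_2=-\infty\Big\},\qquad\text{where }\min\emptyset=+\infty. \tag{4}$$

If $f_2$ is unbounded below on $X\cap\{f_1\le\gamma'\}$ with $\gamma'\le\gamma$, it is unbounded below on some $K_i\cap\{f_1\le\gamma'\}$. This gives "$\ge$" in (4).

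For the reverse inequality, let $\inf_{K_i}f_2=-\infty$, $\mathbf{x}\in K_i$ and $0<\varepsilon<1/2$. For each $\mathbf{x}'\in K_i$, (2) provides $\mathbf{x}''\in K_i$ such that $(1-2\varepsilon)\mathbf{x}+\varepsilon\mathbf{x}'+\varepsilon\mathbf{x}''\in X$. At this point,
$$f_1\le(1-2\varepsilon)f_1(\mathbf{x})+2\varepsilon\gamma,\qquad f_2\le\varepsilon f_2(\mathbf{x}').$$
Letting $f_2(\mathbf{x}')\to-\infty$ and then $\varepsilon\to0$ yields $\alpha_1\le f_1(\mathbf{x})$. This proves (4), and quantifier elimination computes its right-hand side. □

## 4 Undecidability

Write $\mathbb{N}=\{0,1,2,\ldots\}$, and fix a recursively enumerable set $W\subseteq\mathbb{N}$ that is not decidable.

**Theorem 3** *There are three families of feasible conic instances, indexed by $\kappa\in\mathbb{N}$, with the properties below. In each family the variables and data are fixed, except that $\kappa$ occurs in the constant terms of two linear inequalities.*

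*(a) In the first, $m=3$, all variables are integer, $Y\subseteq\mathbb{Z}^3$ and $X_{PE}=\emptyset$. Moreover, $X_E\ne\emptyset$ if and only if $\kappa\in W$.*

*(b) In the second, $m=2$, one variable is continuous, Problem (1) is bounded at every feasible point, and $X_E=X_{PE}$. This set is nonempty if and only if $\kappa\in W$.*

*(c) In the third, $m=2$, $Y$ is $\mathbb{R}^2_+$-closed, and Problem (1) has an optimal solution at every feasible point. Moreover, $X_E\neq X_{PE}$ if and only if $\kappa\in W$.*

Appending zero objectives extends the undecidability to every larger $m$. Together with Theorem 2, this establishes the table in Section 2.

By the Davis–Putnam–Robinson–Matiyasevich theorem [15], $W$ is the set of $\kappa$ for which a fixed polynomial equation with parameter $\kappa$ has a solution in nonnegative integers. Introduce variables for the intermediate sums and products, and use $2ab=(a+b)^2-a^2-b^2$. This gives a fixed system $\mathcal{L}$ of linear equations with integer coefficients, in unknowns $\boldsymbol\xi,\boldsymbol\eta\in\mathbb{N}^\nu$, such that

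$$\kappa\in W\iff \mathcal{L}\text{ has a solution with }\xi_1=\kappa\text{ and }\eta_i=\xi_i^2\ \ (i=1,\ldots,\nu). \tag{5}$$

The tradeoff between two objectives provides only one parameter, so we first certify all the squares in (5) with a single number. Encoding many integers in one real number goes back to Richardson [17]; see [1] for a related undecidability theorem involving integer parts.

Fix $d=2^r\ge5\nu+5$. For real $\beta$ and $\xi_i,\eta_i,s_i,q_i\in\mathbb{N}$, consider the $6\nu$ inequalities

$$\begin{aligned}&\xi_i\le\beta,\qquad -1\le 4\beta^4(\beta^{5i}-s_i)-4\beta\xi_i\le1,\\ &\eta_i\le\beta^2,\qquad -1\le4\beta^3(\beta^{5i}\xi_i-q_i)-4\eta_i\le1,\end{aligned}\qquad i=1,\ldots,\nu. \tag{6}$$

They are linear in the integer unknowns and have degree less than $d$ in $\beta$.

**Lemma 3**

*(a) If $\beta\ge2$, then (6) implies $\eta_i=\xi_i^2$ for all $i$.*

*(b) Let $\boldsymbol\xi\in\mathbb{N}^\nu$ and $\eta_i=\xi_i^2$. There are arbitrarily large $\beta$ with $\beta^d\in\mathbb{N}$, and corresponding $s_i,q_i\in\mathbb{N}$ not exceeding $\beta^d$, for which every inequality in (6) holds with slack at least $1/2$.*

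*Proof* (a) Multiply the first two-sided inequality by $\xi_i/\beta\in[0,1]$ and compare it with the second. This gives
$$|\beta^3(q_i-\xi_is_i)+\eta_i-\xi_i^2|\le\tfrac12 .$$
Now $|\eta_i-\xi_i^2|\le\beta^2$ and $\beta^3-\beta^2\geq4$. Hence the integer $q_i-\xi_is_i$ vanishes, and then so does $\eta_i-\xi_i^2$.

(b) Put $g_i(\beta)=\beta^{5i}-\xi_i\beta^{-3}$ for $i\le\nu$, and $g_{\nu+1}(\beta)=\beta^d$. Let $B$ be large. On $[B,\infty)$ we have $g_i'\ge B^{5i-1}$ for all $i\le\nu+1$.

Starting from $\beta_0=B$, let $\beta_i$ be the least number $\ge\beta_{i-1}$ at which $g_i$ is an integer. Then $\beta_i-\beta_{i-1}\le B^{1-5i}$. Set
$$\beta=\beta_{\nu+1},\qquad s_i=g_i(\beta_i),\qquad q_i=\xi_is_i .$$
For $i\le \nu$ we have $\beta-\beta_i=O(B^{-5i-4})$, and $g_i'=O(B^{5i-1})$ on $[B,B+1]$. So $g_i(\beta)-s_i=O(B^{-5})$.

The two middle expressions in (6) equal $4\beta^4(g_i(\beta)-s_i)$ and $4\beta^3\xi_i(g_i(\beta)-s_i)$, and both tend to zero as $B\to\infty$. The remaining assertions hold for large $B$, because $\boldsymbol\xi$ is fixed and $s_i\sim B^{5i}$. □

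We next build (6) into convex constraints that enforce it along a parabola. This parabola will carry the efficient solutions.

**Lemma 4** *There is a system of linear inequalities and $Q$-constraints with integer coefficients, in which $\kappa$ occurs only in two constant terms, whose set $Z_\kappa$ of integer solutions has the following properties. Here $t,w,h$ are three of the variables.*

*(P1) On $Z_\kappa$ we have $t\ge1$, $w\ge t^2$ and $h\ge0$. Increasing $w$ or $h$ by a positive integer preserves membership.*

*(P2) For each integer $t\ge1$, some point of $Z_\kappa$ has this value of $t$ and has $w=t^2$.*

*(P3) Some point of $Z_\kappa$ has $w=t^2$ and $h=0$ if and only if $\kappa\in W$.*

*Proof* All variables introduced below are integer. The variable $h$ enters only in Step 5.

*Step 1: the parameter.* Put $\mu_0=1$, introduce $\mu_1,\ldots,\mu_8$, and impose
$$\mu_1\ge2^d,\qquad(\mu_{j-1},\mu_j,\mu_{j+1})\in Q\quad(j=1,\ldots,7).$$
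Write $\tau=\mu_1$, $t=\mu_4$ and $w=\mu_8$. The $\mu_j$ are positive and the ratios $\mu_j/\mu_{j-1}$ are nondecreasing. Hence $w\ge t^2$, with equality exactly when $\mu_j=\tau^j$ for all $j$.

In Steps 2–4 we describe the effect of the new constraints *in the case $w=t^2$*, and we write $\beta=\tau^{1/d}\ge2$.

*Step 2: multiplication by $\tau$.* Given an affine form $a$, introduce $a',a''$ with
$$(a,a',a'')\in Q,\qquad(\mu_6-a,\ \mu_7-a',\ \mu_8-a'')\in Q .$$
For $(a,b,c)\in Q$ we have
$$\tau^2a-2\tau b+c=(\tau\sqrt a-\sqrt c)^2+2\tau(\sqrt{ac}-b)\ge0,$$
with equality only if $b=\tau a$ and $c=\tau^2a$. This linear form vanishes at $(\tau^6,\tau^7,\tau^8)$, which is the sum of our two triples. It therefore vanishes at both, and $a'=\tau a$.

Conversely, if $0\le a\le\tau^6$, then $a'=\tau a$ and $a''=\tau^2a$ satisfy the constraints. From now on, $\tau a$, $\tau^2a$ and $\tau^3a$ stand for variables produced by one, two and three applications of this step.

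*Step 3: multiplication by $\beta^j$, up to rounding.* For $0\le j\le d$ we define constraints $R_j(a,u)$ such that

- $R_j(a,u)$ implies $u\le\beta^ja$;
- $R_j(a,u)$ can be satisfied whenever $0\le a\le\tau^6$ and $u\le\beta^j(a-r)$.

For $j=d$, take $u\le\tau a$. For $j<d$, write $j=\sum_{l=1}^r\epsilon_l2^{l-1}$ with $\epsilon_l\in\{0,1\}$. Put $u_0=a$, introduce $u_1,\ldots,u_r$, and impose
$$(u_{l-1},\ u_l,\ \tau^{\epsilon_l}a)\in Q\quad(l=1,\ldots,r),\qquad u\le u_r .$$
Let $c_0=0$ and $c_l=(c_{l-1}+\epsilon_l)/2$, so that $c_r=j/d$. Induction gives $u_l\le\tau^{c_l}a$, which is the first property.

For the second, take $u_l=\lfloor(u_{l-1}\tau^{\epsilon_l}a)^{1/2}\rfloor$. We claim that $u_l\ge\tau^{c_l}(a-l)$. This is trivial if $a\le l$. Otherwise the claim for $l-1$ gives
$$u_l\ge\tau^{c_l}(a-l+1)-1\ge\tau^{c_l}(a-l).$$

*Step 4: the inequalities (6).* Introduce nonnegative variables $\xi_i,\eta_i,s_i,q_i$, and impose $\mathcal{L}$ and $\xi_1=\kappa$. Each inequality in (6) can be written as

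$$\sum_{j=0}^{d-1}\beta^j(a_j-b_j)\ge0, \tag{7}$$

where $a_j,b_j$ are affine forms in these variables whose coefficients and constant terms are nonnegative integers. For each such inequality, introduce variables $U_j,U_j'$ and impose

$$R_j(\tau^2a_j,\ U_j),\qquad R_{d-j}(U_j',\ \tau^3b_j)\quad(0\le j<d),\qquad\sum_j(U_j-U_j')\ge0 . \tag{8}$$

These constraints give $U_j\le\tau^2\beta^ja_j$ and $U_j'\ge\tau^2\beta^jb_j$, so they imply (7). By Lemma 3(a) and (5), a solution with $w=t^2$ can exist only if $\kappa\in W$.

Conversely, let $\kappa\in W$. Take $\boldsymbol\xi,\boldsymbol\eta$ from (5), take a large $\beta$ and $s_i,q_i$ from Lemma 3(b), and put $\tau=\beta^d$ and $\mu_j=\tau^j$. For large $\beta$ we have $0\le a_j,b_j\le\tau^2$. Set
$$U_j=\lfloor\beta^j(\tau^2a_j-r)\rfloor,\qquad U_j'=\lceil\beta^j\tau^2b_j\rceil+r .$$
Every quantity to which Step 2 is applied lies in $[0,\tau^6]$. By Step 3, all the $R$-constraints in (8) can be satisfied. Since (7) has slack at least $1/2$,
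$$\sum_j(U_j-U_j')\ge\tfrac12\tau^2-d(r\tau+r+2)\ge0$$
for large $\tau$. So the system of Steps 1–4 has a solution with $w=t^2$ exactly when $\kappa\in W$.

*Step 5: relaxation.* Write each linear equation as two inequalities. Introduce $h$, and replace every inequality $\ell\ge0$ by $\ell+h\ge0$ and every constraint $(a,b,c)\in Q$ by $(a+h,b,c+h)\in Q$. Finally add, without relaxation,
$$h\ge0,\qquad t\ge1,\qquad(1,t,w)\in Q .$$
The variable $w$ occurs only in third entries of triples, with coefficient $1$, so (P1) holds. Any integer assignment with $t\ge1$ and $w\ge t^2$ becomes feasible for large $h$, which gives (P2). For $h=0$ we recover the system of Steps 1–4, which gives (P3). □

*Proof of Theorem 3* In each part we add variables and constraints to the system of Lemma 4.

(a) Add integer variables $u,v$, and set
$$(1,t,w-h)\in Q,\qquad(h,u,v)\in Q,\qquad\mathbf{f}=(-t,\ w,\ u).$$
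By (P1) and (P2), there are feasible points with $w>t^2$. At any such point we can raise $h$ to $w-t^2\ge1$, and then choose $u$ arbitrarily, with $v=u^2$. So Problem (1) is unbounded there. These points are not efficient, and $X_{PE}=\emptyset$ by Theorem C.

Now consider a feasible point with $w=t^2$. It has $h=0$ and hence $u=0$. If another feasible point has $\tilde t\ge t$ and $\tilde w\le w$, then $t^2\le\tilde t^{\,2}\le\tilde w\le t^2$. Thus $\tilde t=t$ and $\tilde w=w$, which forces $\tilde u=0$. The given point is therefore efficient. So $X_E$ consists of the feasible points with $w=t^2$, and (P3) completes this part.

(b) Add an integer variable $v$ and a continuous variable $\sigma$, and set
$$(\sigma,h,v)\in Q,\qquad\mathbf{f}=(-t,\ w+\sigma).$$
Then $Y\subseteq\{\mathbf{y}:y_2\ge y_1^2\}$, so Problem (1) is always bounded. By (P2), and by taking $v$ large, $(-t,t^2+\sigma)\in Y$ for every integer $t\ge1$ and every $\sigma>0$.

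An efficient point must therefore have $f_2=t^2$. This means $w=t^2$ and $\sigma=0$, which forces $h=0$. Conversely, a feasible point with image $(-t,t^2)$ minimizes the weighted sum with weights $(2t,1)$, so it is properly efficient. By (P3), such a point exists exactly when $\kappa\in W$.

(c) Add integer variables $z,v$ and continuous variables $\sigma_1,\sigma_2$, and set
$$(1-z,h,v)\in Q,\qquad(1,\sigma_2,\sigma_1)\in Q,\qquad4\sigma_1\le z,\qquad\mathbf{f}=(-t+\sigma_1,\ w+\sigma_2).$$
Then $z\in\{0,1\}$. If $z=0$, then $\sigma_1=\sigma_2=0$ and $h$ is not further restricted. If $z=1$, then $h=0$ and $(\sigma_1,\sigma_2)$ ranges over the compact set $\sigma_2^2\le\sigma_1\le1/4$.

Each pair $(t,w)$ thus contributes a compact subset of $Y$, and only finitely many pairs contribute below a given level of $f_2$. Hence $V$ is closed and Problem (1) always has an optimal solution.

By (P2), $(-t,t^2)\in Y$ for every integer $t\ge1$. This point is nondominated. Indeed, a feasible point with $f_1\le-t$ either has $\tilde t=t$ and $\sigma_1=\sigma_2=0$, so that $f_1=-t$ and $f_2\geq t^2$, or has $\tilde t\ge t+1$, so that $f_2\ge(t+1)^2-\frac12>t^2$.

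Suppose $\kappa\notin W$. By (P3), a feasible point with $w=t^2$ has $z=0$, so its image is $(-t,t^2)$. Every other feasible point satisfies $\mathbf{f}\ge(-t,t^2+\frac12)$. So the efficient points are those with an image $(-t,t^2)$, and they minimize weighted sums as in (b). Thus $X_E=X_{PE}$.

Suppose $\kappa\in W$. For the value of $t$ given by (P3), we have $(-t+\varepsilon^2,\ t^2-\varepsilon)\in Y$ for all $0<\varepsilon\le1/2$. The tradeoffs at $(-t,t^2)$ are therefore unbounded, and there is an improperly efficient solution. □

One might hope to look for efficient solutions in a sufficiently large box, as the size bounds of [10] allow for a single integer-valued objective. This is impossible with three objectives.

**Corollary 2** *There is no computable function of the input that bounds the norm of some efficient solution for every pure integer conic instance with three objectives and $X_E\ne\emptyset$.*

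*Proof* A feasible point is efficient exactly when Problem (1) has value zero there, and this is decidable by Theorem 2(a). A computable bound would reduce the question whether $X_E\neq\emptyset$ to finitely many such tests, contradicting Theorem 3(a). □
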